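\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Estimation of the intercept in the non-ergodic fractional Vasicek model
with an unknown time-varying speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate $\alpha$ from one trajectory, observed on $[0,T]$, of the explosive
process $dX_t=(\alpha-b(t)X_t)\,dt+\gamma\,dB^H_t$, $H\in(0,1)$. The speed $b$ is an
unknown function with spectrum in a given closed set $\Lambda$. We prove that the
local asymptotic minimax risk at $b\equiv\beta<0$ equals the risk with known speed on
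the shorter interval $[0,q_0T]$. Here $q_0$ is the probability that a Brownian excursion
in the right half-plane avoids $|\beta|+i\Lambda$. Thus the rate $T^{1-H}$ survives if
and only if $\Lambda\neq\R$, and there is no loss if and only if $\Lambda$ has zero
logarithmic capacity. For $\Lambda=[-\omega,\omega]$ we express $q_0$ through elliptic
integrals and construct an estimator that has the corresponding normal limit at every
explosive speed of the class with mean value $\beta$.
\end{abstract}

\section{Introduction}

We are concerned with the equation
\begin{equation}\label{eq:model}
dX_t=\bigl(\alpha-b(t)X_t\bigr)\,dt+\gamma\,dB^H_t,\qquad X_0=x_0\in\R,
\end{equation}
in which $B^H$ is a fractional Brownian motion, $H\in(0,1)$. We call $\alpha$ the
intercept and $b$ the speed. A constant speed $b\equiv\beta$ gives the fractional
Vasicek model. Time-dependent coefficients have been standard in the Brownian case
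since the work of Hull and White \cite{HW}.

For a constant speed, drift estimation is well developed. Least squares estimators
were studied in \cite{XY}, maximum likelihood estimators (MLEs) in
\cite{LR17,LR19,TXY}, and efficiency in the ergodic case in \cite{CT}. Other Gaussian
noises and other explosive drifts are treated in \cite{CHX,CGL,EE,MRY}. Time dependence
has been considered for a periodic intercept \cite{SW} and, with Brownian noise, for a
speed of known shape \cite{BP,Dehay}. In all these papers the drift is known up to
finitely many parameters.

Our starting point is a result of Lohvinenko and Ralchenko
\cite[Theorems 1 and 2]{LR19}. For $\beta<0$ and $H>1/2$, the error of the MLE of
$\alpha$, multiplied by $T^{1-H}$, has the limit $\mathcal N(0,\lambda_H\gamma^2)$
whether $\beta$ is known or not. Ignorance of the speed thus costs nothing, although any
error in the speed is multiplied by a process of size $e^{|\beta|t}$. We ask how much of
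this remains true when the speed is not known to be constant. We have not found this
question in the literature, even for $H=1/2$.

Smoothness of $b$ does not help: already in the family $b(t)=\beta+ye^{\beta t}$ the
intercept has no consistent estimator (Theorem~\ref{th:none}). What matters is the set
$\Lambda$ of frequencies that $b$ may contain. We show that the optimal asymptotic
variance at $b\equiv\beta$ is exactly
\[
\lambda_H\gamma^2\,(q_0T)^{2H-2},
\]
where $q_0\in[0,1]$ is an avoidance probability for planar Brownian motion that depends
only on $\Lambda/|\beta|$ (Theorem~\ref{th:minimax}). It is positive as soon as $\Lambda$
has a gap, and it equals $1$ only for sets of zero capacity. For compact $\Lambda$ we
also construct an estimator that is strongly consistent and asymptotically normal at
fixed non-constant speeds (Theorem~\ref{th:clt}). It attains the above variance for
every band $[-\omega,\omega]$ and every compact set of zero capacity. The loss is large
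even for very slow variation: a bandwidth $\omega=|\beta|/100$ already costs one third of
the observation time.

The analytic method has classical sources. Harmonic measure was used by Beurling to show
that a function with a spectral gap cannot decay fast, see \cite[Ch.~VII]{Koosis}.
Lemma~\ref{l:decay} is a finite-interval version of that principle. Related estimates
occur in the extrapolation of band-limited functions \cite{Landau,BDM}.
Lemma~\ref{l:mimic} is an analogue of approximation by polynomials with varying weights
\cite{Totik}.

Section~\ref{s:prel} introduces the parameter class, the constant $q_0$ and the
estimators. Section~\ref{s:aux} gives bounds for the trajectory and for functions with
spectrum in $\Lambda$. The theorems are stated and proved in Section~\ref{s:main}. The
two appendices establish the properties of $q_0$ and compute it for a band.

\section{Preliminaries}\label{s:prel}

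The solution of \eqref{eq:model} is observed on $[0,T]$. The values $x_0$, $\gamma>0$ and
$H\in(0,1)$ are known; they can be read off the trajectory, cf.\ \cite[Remark 1]{LR19}.

Fix a closed set $\Lambda\subset\R$ with $0\in\Lambda=-\Lambda$. Let $\mathcal B_\Lambda$
be the space of bounded continuous functions $b\colon\R\to\R$ whose distributional
Fourier transform is supported in $\Lambda$. For example, $\Lambda=\{0\}$ gives the
constants, $\Lambda=\omega\mathbb Z$ the $2\pi/\omega$-periodic functions, and
$\Lambda=[-\omega,\omega]$ the band-limited functions. Put $A(t)=-\int_0^tb(s)\,ds$. We
call $b$ \emph{explosive} if for some $L\ge1$
\begin{equation}\label{eq:expl}
|b(t)|\le L,\qquad A(s)-A(t)\ge (s-t)/L-L,\qquad s\ge t\ge0 .
\end{equation}
We say that $b$ has \emph{mean value} $\beta$ if $A(t)/t\to-\beta$ as $t\to\infty$.
Throughout, $\beta<0$ and $\theta=-\beta$.

As in \cite{LR19}, set
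\begin{gather*}
\kappa_H=2H\Gamma(\tfrac32-H)\Gamma(H+\tfrac12),\qquad
\lambda_H=\frac{2H\Gamma(3-2H)\Gamma(H+\frac12)}{\Gamma(\frac32-H)},\\
k_H(t,s)=\kappa_H^{-1}s^{1/2-H}(t-s)^{1/2-H},\qquad
w_t=\int_0^tk_H(t,s)\,ds=\lambda_H^{-1}t^{2-2H}.
\end{gather*}
Then $M_t=\int_0^tk_H(t,s)\,dB^H_s$ is a continuous Gaussian martingale with variance
$w_t$ \cite{NVV}. Write
\[
Qf(t)=\frac{d}{dw_t}\int_0^tk_H(t,s)f(s)\,ds,\qquad \|f\|_T^2=\int_0^T(Qf)^2\,dw .
\]
With $S_t=\gamma^{-1}\int_0^tk_H(t,s)\,dX_s$, Girsanov's theorem \cite{KLR,TV} gives the
log-likelihood with respect to the driftless model:
\begin{equation}\label{eq:lik}
\frac1\gamma\int_0^TQ(\alpha-bX)\,dS-\frac1{2\gamma^2}\|\alpha-bX\|_T^2 .
\end{equation}

The number $\|f\|_T$ is the Cameron--Martin norm of $\int_0^\cdot f$. The corresponding
real Hilbert space $\mathcal H_T$ consists of the restrictions to $(0,T)$ of elements of
the homogeneous Sobolev space $\dot H^{H-1/2}(\R)$. Its norm is the quotient norm, up to a
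factor depending only on $H$ (see, e.g., \cite{Picard}). In particular, $C^\infty[0,T]$
is dense in $\mathcal H_T$, and
\begin{equation}\label{eq:scale}
\|f\|_T=T^{1-H}\|f(T\,\cdot)\|_1,\qquad \|1\|_T^2=w_T .
\end{equation}
Since $|H-\frac12|<\frac12$, multiplication by the indicator of a half-line is bounded on
$\dot H^{H-1/2}(\R)$. This yields
\begin{equation}\label{eq:norm}
\|f\|_T\le C\sum_{0\le j<T}\|f\|_{C^{H/2}[j,j+1]},\qquad
\|mf\|_1\le C\|m\|_{C^1[0,1]}\|f\|_1 .
\end{equation}
For the first bound, split $f$ over unit intervals and use $H/2>H-\frac12$. For the
second, write $m=m(0)+\int_0^1m'(r)\mathbf 1_{(r,\infty)}\,dr$.

Next we define the constants that appear in the results. Let $\C_+=\{\Re z>0\}$ and
$\Sigma=\theta+i\Lambda$. Let $h(z)$ be the probability that planar Brownian motion
started at $z\in\C_+$ hits $\Sigma$ before $i\R$. This function is harmonic in
$\C_+\setminus\Sigma$ and satisfies $0\le h(z)\le\Re z/\theta$, so it extends across
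$i\R$ by odd reflection. Hence
\[
q(z)=1-\frac{\theta\,h(z)}{\Re z}
\]
extends continuously to $\overline{\C_+}\setminus\Sigma$. We put
\[
q_0=q(0),\qquad q_*=q_*(\theta)=\inf_{\xi\in\R}q(i\xi).
\]
By Doob's transform, $q(z)$ is the probability that Brownian motion from $z$, conditioned
to stay in $\C_+$, never meets $\Sigma$. Thus $q_0$ is the avoidance probability for the
half-plane excursion from $0$, cf.\ \cite{Virag}. For $0<\delta<\theta$, we denote by
$q^\delta$ the function obtained when $\Sigma$ is replaced by its closed
$\delta$-neighborhood $\Sigma^\delta$ in the definition of $h$.

We shall use the two-constants theorem, for both $\Sigma$ and $\Sigma^\delta$. Let $G$ be
bounded and holomorphic in $\C_+\setminus\Sigma$ and continuous on its closure. If
$|G|\le c_0$ on $i\R$ and $|G|\le c_1$ on $\partial\Sigma$, then
\begin{equation}\label{eq:two}
|G(z)|\le c_0^{1-h(z)}c_1^{h(z)} .
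\end{equation}
This is optional stopping for $\log|G|$ along the Brownian path, and it needs no
regularity of $\Sigma$.

Finally, we describe the estimators. Let
$\mathcal A_\Lambda=\{a\in C^1(\R):a'\in\mathcal B_\Lambda\}$. For
$a\in\mathcal A_\Lambda$ put, with $0\log0=0$,
\begin{align*}
\Delta_T(a)&=|a(0)|+\|a'\|_\infty+\sup_{0\le t\le T}\bigl|X_t\,(a(t)-\log|X_t|)\bigr|,\\
N_T(a)&=|a(0)|+\|a'\|_\infty+\sup_{0\le t\le T}|X_t\,a(t)| .
\end{align*}
Choose $\widehat a_T\in\mathcal A_\Lambda$ with
$\Delta_T(\widehat a_T)\le\inf\Delta_T+1$, and estimate the speed by
$\widehat b_T=-\widehat a_T'$.

For compact $\Lambda$, let $\widehat\theta_T=T^{-1}\log(2+|X_T|)$, and let $\tau_T$ be the
largest integer $\tau\in[1,q_*(\widehat\theta_T)T]$ such that
\begin{equation}\label{eq:tau}
\sup_{0\le t\le\tau}|g'(t)X_t|\le T^{-2}N_T(g)\quad\text{for all }g\in\mathcal A_\Lambda .
\end{equation}
If there is no such integer, put $\tau_T=1$. The estimator of the intercept is
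\begin{equation}\label{eq:est}
\widehat\alpha_T=\frac1{w_{\tau_T}}\int_0^{\tau_T}k_H(\tau_T,s)
\bigl(dX_s+\widehat b_T(s)X_s\,ds\bigr).
\end{equation}
This is the known-speed MLE of \cite[Theorem 2]{LR19}, applied on $[0,\tau_T]$ only, with
a speed fitted on the whole of $[0,T]$.

\begin{remark}
These objects can be chosen measurable. For each rational $R$, take a countable subset of
$\{a\in\mathcal A_\Lambda:|a(0)|+\|a'\|_\infty\le R\}$ that is dense for locally uniform
convergence of $(a,a')$. Both $\inf\Delta_T$ and condition \eqref{eq:tau} can be computed
on the union of these subsets.
\end{remark}

\section{Auxiliary results}\label{s:aux}

We first describe the trajectory. By stationarity of increments and the Borel--Cantelli
lemma,
\[
\Xi=\sup_{t\ge0}\,(1+t)^{-1}\|B^H\|_{C^{H/2}[t,t+1]}<\infty\quad\text{a.s.}
\]

\begin{lemma}\label{l:path}
Let $b$ be continuous and satisfy \eqref{eq:expl}, and let $|\alpha|\le L$. Then
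$X_t=\zeta e^{A(t)}+Y_t$, where $\zeta$ is a non-degenerate normal variable. With
$a_0=A+\log|\zeta|$, for all $t\ge0$,
\[
\|Y\|_{C^{H/2}[t,t+1]}\le C(1+t),\qquad
\bigl|X_t(a_0(t)-\log|X_t|)\bigr|\le C(1+t),\qquad |X_t|\le Ce^{A(t)} .
\]
Moreover, $|X_t|\ge|\zeta|e^{A(t)}/2$ for $t\ge t_0$. The random constants $C$ and $t_0$
depend only on $L$, $\Xi$ and an upper bound for $1/|\zeta|$.
\end{lemma}

\begin{proof}
Let $Z_t=\alpha t+\gamma B^H_t$ and
\begin{equation}\label{eq:Y}
Y_t=Z_t-\int_t^\infty A'(s)e^{A(t)-A(s)}Z_s\,ds,\qquad \zeta=x_0-Y_0 .
\end{equation}
Then $(Y-Z)'=A'Y$, so $\zeta e^A+Y$ solves \eqref{eq:model}. Integration by parts gives
$\zeta=x_0+\int_0^\infty e^{-A}dZ$, which is normal with positive variance. By
\eqref{eq:expl}, $|Y_t|\le C(1+t)$, and the equation for $Y-Z$ gives the H\"older bound.

Since $A(t)\ge t/L-L$, we have $|Y_t|\le|\zeta|e^{A(t)}/2$ for $t\ge t_0$. For such $t$,
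the inequality $|\log(1+x)|\le2|x|$, $|x|\le\frac12$, shows that
$|X_t(a_0(t)-\log|X_t|)|\le3|Y_t|$. On $[0,t_0]$ the functions $X$, $a_0$ and
$X\log|X|$ are bounded.
\end{proof}

\begin{lemma}\label{l:fit}
If in addition $b\in\mathcal B_\Lambda$ and $T\ge1$, then, with constants of the same
kind,
\[
N_T(\widehat a_T-a_0)\le CT,\qquad
|g(t)|\le CN_T(g)e^{-A(t)}\quad(g\in\mathcal A_\Lambda,\ 0\le t\le T).
\]
\end{lemma}

\begin{proof}
We have $a_0\in\mathcal A_\Lambda$ and
$N_T(\widehat a_T-a_0)\le\Delta_T(\widehat a_T)+\Delta_T(a_0)\le2\Delta_T(a_0)+1\le CT$.
The second bound follows from the lower bound for $|X_t|$ if $t\ge t_0$, and from
$|g(t)|\le(1+t_0)N_T(g)$ otherwise.
\end{proof}

We also need these bounds near a constant speed. For fixed $(\alpha,\beta)$ let
\[
U_T=\bigl\{(\alpha',b)\in\R\times\mathcal B_\Lambda:\
|\alpha'-\alpha|\le1/\log T,\ \|b-\beta\|_\infty\le T^{-3}\bigr\}.
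\]

\begin{remark}\label{r:local}
Let $(\alpha_T,b_T)\in U_T$, and construct all the solutions from the same path of $B^H$.
For large $T$, \eqref{eq:expl} holds with a common $L$. By dominated convergence in
\eqref{eq:Y}, the variables $\zeta_T$ converge a.s.\ to the variable $\zeta\neq0$ that
corresponds to $(\alpha,\beta)$. Hence, almost surely, Lemmas \ref{l:path} and
\ref{l:fit} hold for all large $T$ with constants independent of $T$. Moreover,
\begin{equation}\label{eq:m}
X_t=\zeta_T\,m_T(t)\,e^{\theta t}+Y_t,\qquad
\|m_T(T\,\cdot)-1\|_{C^1[0,1]}\le CT^{-2},
\end{equation}
where $m_T(t)=\exp\int_0^t(\beta-b_T(s))\,ds$.
\end{remark}

By Lemma~\ref{l:fit}, the fitting error at time $t$ is roughly $e^{-\theta t}$. This is
not enough to estimate $\alpha$, because the error is then multiplied by $X_t$. The next
lemma shows that the restriction on the spectrum improves the bound on an initial part
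of $[0,T]$.

\begin{lemma}\label{l:decay}
Let $T\ge1$ and $g\in\mathcal A_\Lambda$. Suppose that $\|g'\|_\infty\le1$ and
$|g(t)|\le e^{-\theta t}$ on $[0,T]$.
\begin{enumerate}
\item[(a)] If $\Lambda$ is compact and $0<p<q_*$, then
$|g'(t)|e^{\theta t}\le Ce^{-\varepsilon T}$ for $0\le t\le pT$.
\item[(b)] If $\psi\in C_c^\infty(0,q_0)$, then
$\bigl|\int\psi(t/T)g(t)e^{\theta t}dt\bigr|\le C_nT^{-n}$ for every $n$.
\end{enumerate}
The constants $C$, $C_n$ and $\varepsilon>0$ do not depend on $g$ or $T$.
\end{lemma}

\begin{proof}
Define
\[
\Phi(z)=\int_T^\infty g(s)e^{(\theta-z)s}ds\quad(\Re z>\theta),\qquad
\Phi(z)=-\int_{-\infty}^Tg(s)e^{(\theta-z)s}ds\quad(\Re z<\theta).
\]
The spectrum of $g$ lies in $\Lambda$, since $0\in\Lambda$. By Carleman's theorem
\cite[Ch.~VI, \S8]{Katz}, the two functions continue each other across
$\theta+i(\R\setminus\Lambda)$. So $\Phi$ is holomorphic in $\C\setminus\Sigma$.

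Put $d=|\Re z-\theta|$. From $|g(s)|\le1+|s|$ we get
\[
|e^{Tz}\Phi(z)|\le2Te^{\theta T}(d^{-1}+d^{-2}).
\]
The mean of $\log(d^{-1}+d^{-2})$ over a circle of radius $\delta/2$ is bounded above
uniformly in the center. Since $\log|e^{Tz}\Phi(z)|$ is subharmonic off $\Sigma$, it
follows that $|e^{Tz}\Phi(z)|\le C_\delta Te^{\theta T}$ whenever
$\operatorname{dist}(z,\Sigma)\ge\delta$. On $i\R$, the decay assumption gives
$|\Phi|\le CT$. Applying \eqref{eq:two} with $\Sigma^\delta$, we obtain
\begin{equation}\label{eq:Phi}
|\Phi(z)|\le C_\delta T\exp\{-Tq^\delta(z)\Re z\},\qquad
z\in\overline{\C_+}\setminus\Sigma^\delta .
\end{equation}

(a) By Lemma~\ref{l:q}(c) in Appendix~\ref{a:q}, $q(z)\to1$ as $z\to\infty$. Also
$q\ge q_*>p$ on $i\R$. Hence, for large $R$ and then small $r>0$, the boundary
$\mathcal R$ of the rectangle $[r,R]+i[-R,R]$ surrounds $\Sigma$, and $q>p$ on
$\mathcal R$. By Lemma~\ref{l:q}(b), $q^\delta>p$ on $\mathcal R$ for some $\delta$. Now
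\[
g'(t)e^{\theta t}=\frac1{2\pi i}\oint_{\mathcal R}(z-\theta)\Phi(z)e^{zt}\,dz .
\]
Indeed, for $g(s)=e^{i\lambda s}$ we have
$\Phi(z)=e^{(\theta+i\lambda-z)T}/(z-\theta-i\lambda)$, and this is Cauchy's formula. The
general case follows by applying the compactly supported Fourier transform of $g$ in the
variable $\lambda$. For $t\le pT$, by \eqref{eq:Phi}, the integrand is at most
$CT\exp\{-Tr\min_{\mathcal R}(q^\delta-p)\}$.

(b) Choose $p<q_0$ with $\operatorname{supp}\psi\subset(0,p)$, and let
$\Psi(u)=\int\psi(s)e^{us}ds$. Then $|\Psi(u)|\le C_n|u|^{-n}e^{p\Re u}$ for
$\Re u\ge0$. Since $-\Phi(i\xi)$ is the Fourier transform of
$g(s)e^{\theta s}\mathbf 1_{s\le T}$, Parseval's identity gives
\[
\int\psi(t/T)g(t)e^{\theta t}dt=-\frac T{2\pi i}\int_{i\R}\Phi(z)\Psi(Tz)\,dz .
\]
Choose $r$ and $\delta$ so small that $r+\delta<\theta$ and $q^\delta>p$ on
$\{|z|\le r,\ \Re z\ge0\}$. Replace the segment $[-ir,ir]$ by the right semicircle. On the
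new contour $|z|\ge r$, and the integrand is at most $C_nT|Tz|^{-n}$ by \eqref{eq:Phi}.
As $n$ is arbitrary, (b) follows.
\end{proof}

The next lemma goes in the opposite direction. An exponentially small change of the
speed can cancel all the information about $\alpha$ that arrives after time $q_0T$.

\begin{lemma}\label{l:mimic}
For every $p>q_0$ there are $\varepsilon>0$ and trigonometric polynomials
$g_T\in\mathcal B_\Lambda$ with
$\|g_T\|_\infty+\|g_T'\|_\infty\le e^{-\varepsilon T}$ such that the functions
$f_T(s)=g_T(Ts)e^{\theta Ts}$ satisfy
\[
\limsup_{T\to\infty}\|1-f_T\|_1^2\le w_p .
\]
\end{lemma}

\begin{proof}
If $p\ge1$, take $g_T=0$. Otherwise choose $\varepsilon\in(0,\theta)$ such that
$p':=1-(1-\varepsilon/\theta)(1-q_0)<p$. Let $\mathcal C_T\subset\mathcal H_1$ be the
convex hull of the functions
\[
s\mapsto e^{-\varepsilon T}(1+|\lambda|)^{-1}e^{\theta Ts}\cos(\lambda Ts+\phi),
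\qquad\lambda\in\Lambda,\ \phi\in\R,
\]
and let $d_T$ be the distance from $1$ to $\mathcal C_T$. It suffices to prove that
$\limsup d_T\le\sqrt{w_p}$.

By the separation theorem, there is a linear functional $\psi_T$ on $\mathcal H_1$ of norm
at most $1$ such that $d_T=\psi_T(1)-\sup_{\mathcal C_T}\psi_T$. Since
$0\in\mathcal C_T$ and $d_T\ge0$,
\begin{equation}\label{eq:HB}
d_T\le\psi_T(1),\qquad \sup_{\mathcal C_T}\psi_T\le\sqrt{w_1}.
\end{equation}
Extend $\psi_T$ to complex functions, and consider the entire function
$\Psi_T(u)=\psi_T(e^{u\,\cdot})$. By \eqref{eq:norm}, the function
\[
G_T(z)=\frac{e^{-Tz}\,\Psi_T(Tz)}{1+Tz}
\]
is bounded on $\overline{\C_+}$ by a constant independent of $T$. For
$z=\theta+i\lambda\in\Sigma$, \eqref{eq:HB} gives
$|\Psi_T(Tz)|\le C(1+|\lambda|)e^{\varepsilon T}$. So
$|G_T|\le Ce^{-(\theta-\varepsilon)T}$ on $\Sigma$, and \eqref{eq:two} yields
\[
|\Psi_T(u)|\le C|1+u|\exp\{\Re u-(\theta-\varepsilon)Th(u/T)\},\qquad\Re u\ge0 .
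\]

Take a sequence $T\to\infty$ along which $d_T$ tends to its upper limit and $\psi_T$
converges weakly to some $\psi$. Since $Th(u/T)\to(1-q_0)\Re u/\theta$, we get
$|\psi(e^{u\,\cdot})|\le C|1+u|e^{p'\Re u}$ for $\Re u\ge0$. For $\Re u\le0$,
\eqref{eq:norm} gives the bound $C(1+|u|)$. By the Paley--Wiener--Schwartz theorem, the
distribution $\varphi\mapsto\psi(\varphi|_{[0,1]})$ is supported in $[0,p']$.

Let $\chi$ be smooth, equal to $1$ near $[0,p']$ and to $0$ near $[p,1]$. Then
$\psi(f)=\psi(\chi f)$ for smooth $f$, and hence for all $f\in\mathcal H_1$. As the norms
are quotient norms, there is $f\in\mathcal H_1$ with $f=1$ on $(0,p)$ and
$\|f\|_1=\|1\|_p=\sqrt{w_p}$. Therefore
\[
\limsup d_T\le\psi(1)=\psi(\chi)=\psi(\chi f)=\psi(f)\le\sqrt{w_p}.\qedhere
\]
\end{proof}

The change of speed that hides a given change of $\alpha$ is proportional to $1/\zeta$,
which is random. For this reason the lower bounds use a two-dimensional prior.

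\begin{lemma}\label{l:bayes}
Let $g\in C^1[0,\infty)$ and $c,\sigma>0$. Let $x,y$ be $\mathcal N(0,\sigma^2)$
variables, independent of each other and of $B^H$. Suppose that $X$ has intercept
$\alpha+\gamma cx$ and speed $\beta+\gamma cy\,g$. Then the conditional law of $x$ given
$(X_t)_{t\le T}$ is normal with variance $1/\Pi_T$, where
\[
\Pi_T=\min_{v\in\R}\bigl\{\sigma^{-2}(1+v^2)+c^2\|1-vgX\|_T^2\bigr\}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:lik}, the conditional law of $(x,y)$ is normal. Its precision matrix $P$ has
the quadratic form $\sigma^{-2}(x^2+y^2)+c^2\|x-ygX\|_T^2$. The number $1/(P^{-1})_{11}$
is the minimum of this form on the line $x=1$.
\end{proof}

\section{Main results}\label{s:main}

We begin with the estimator \eqref{eq:est}. For compact $\Lambda$ we have $q_*>0$ by
Lemma~\ref{l:q}(c).

\begin{thm}\label{th:clt}
Let $H\in(0,1)$, let $\Lambda$ be compact, and let $b\in\mathcal B_\Lambda$ be explosive
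with mean value $\beta$. Then $\tau_T/T\to q_*$ and $\widehat\alpha_T\to\alpha$ almost
surely, and
\begin{equation}\label{eq:clt}
(q_*T)^{1-H}(\widehat\alpha_T-\alpha)\xrightarrow{d}\mathcal N(0,\lambda_H\gamma^2),
\qquad T\to\infty .
\end{equation}
The convergence \eqref{eq:clt}, with $\alpha_T$ in place of $\alpha$, also holds under any
parameters $(\alpha_T,b_T)\in U_T$.
\end{thm}

\begin{proof}
In both settings $\sup_{t\le T}|A(t)-\theta t|=o(T)$. By Lemma~\ref{l:path} and
Remark~\ref{r:local}, $\widehat\theta_T\to\theta$ a.s. Hence
$q_*(\widehat\theta_T)\to q_*$ by Lemma~\ref{l:q}(c), and $\limsup\tau_T/T\le q_*$.

Fix $0<p<q_*$. By Lemma~\ref{l:fit}, all $g\in\mathcal A_\Lambda$ with $N_T(g)\le1$
satisfy $|g(t)|\le e^{o(T)-\theta t}$ on $[0,T]$, where $o(T)$ does not depend on $g$.
Lemma~\ref{l:decay}(a) and the bound $|X_t|\le Ce^{A(t)}$ give
\[
\sup_{t\le pT}|g'(t)X_t|\le e^{-\varepsilon T+o(T)}N_T(g),\qquad g\in\mathcal A_\Lambda .
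\]
So \eqref{eq:tau} holds with $\tau=\lfloor pT\rfloor$ for large $T$. This proves that
$\tau_T/T\to q_*$ a.s.

Now take $g=\widehat a_T-a_0$, so that $g'=b-\widehat b_T$. By \eqref{eq:model},
\[
\widehat\alpha_T-\alpha=\gamma\frac{M_{\tau_T}}{w_{\tau_T}}
-\frac1{w_{\tau_T}}\int_0^{\tau_T}k_H(\tau_T,s)g'(s)X_s\,ds .
\]
The kernel is positive and has integral $w_{\tau_T}$. By \eqref{eq:tau} and
Lemma~\ref{l:fit}, the last term is therefore $O(T^{-1})=o(T^{H-1})$ a.s. Strong
consistency follows from $M_t/w_t\to0$ a.s. The process $(T^{H-1}M_{Ts})_{s\ge0}$ is
continuous and has the law of $M$. Hence $T^{H-1}(M_{\tau_T}-M_{q_*T})\to0$ in
probability, and \eqref{eq:clt} follows.
\end{proof}

\begin{remark}
In \eqref{eq:clt} one may replace $q_*T$ by the observed value $\tau_T$. This gives
asymptotic confidence intervals for $\alpha$ that require no knowledge of $b$ or $\beta$.
For $\Lambda=\{0\}$ we have $q_*=1$, and the limit is that of the MLE in
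\cite[Theorem 1]{LR19}.
\end{remark}

The next theorem determines the optimal accuracy for every closed $\Lambda$.

\begin{thm}\label{th:minimax}
Let $H\in(0,1)$, $\alpha\in\R$ and $\beta<0$. Let $\ell\colon[0,\infty]\to[0,\infty)$ be
bounded, continuous and non-decreasing. Then
\begin{equation}\label{eq:minimax}
\lim_{T\to\infty}\ \inf_{\widetilde\alpha_T}\ \sup_{(\alpha',b)\in U_T}
\E_{\alpha',b}\,\ell\bigl(T^{1-H}|\widetilde\alpha_T-\alpha'|\bigr)
=\E\,\ell\bigl(\gamma\sqrt{\lambda_H}\,q_0^{H-1}|\eta|\bigr),
\end{equation}
where $\eta\stackrel d=\mathcal N(0,1)$ and the infimum is over all estimators based on
$(X_t)_{t\le T}$. For $q_0=0$ the right-hand side is $\ell(\infty)$.
\end{thm}

\begin{proof}
\emph{Lower bound.} Fix $p>q_0$ and $\sigma>0$. Apply Lemma~\ref{l:bayes} with
$c=T^{H-1}$ and with $g=g_T$ from Lemma~\ref{l:mimic}. For each $(x,y)$ the parameter
belongs to $U_T$ when $T$ is large. So the prior probability of $U_T$ tends to $1$, and
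Remark~\ref{r:local} applies. By \eqref{eq:scale}, \eqref{eq:norm} and \eqref{eq:m},
\[
T^{H-1}\|1-g_TX/\zeta_T\|_T\le\|1-f_T\|_1+CT^{-2}\|f_T\|_1+\|g_TY\|_T/|\zeta_T| .
\]
Here $\|f_T\|_1$ is bounded, and $\|g_TY\|_T\le CT^2e^{-\varepsilon T}$ by
\eqref{eq:norm} and Lemma~\ref{l:path}. Taking $v=1/\zeta_T$, we get
\[
\limsup_{T\to\infty}\Pi_T\le\Pi:=w_p+\sigma^{-2}(1+\zeta^{-2})\quad\text{a.s.}
\]
Under a normal posterior, the expected loss is minimized by the posterior mean. Hence the
Bayes risk of any estimator is at least $\E\,\ell(\gamma|\eta|\Pi_T^{-1/2})$, with $\eta$
independent of $\Pi_T$. As $\ell$ is bounded, the complement of $U_T$ contributes $o(1)$
to this risk. By Fatou's lemma, the lower limit in \eqref{eq:minimax} is at least
$\E\,\ell(\gamma|\eta|\Pi^{-1/2})$. Now let $\sigma\to\infty$ and $p\downarrow q_0$.

\emph{Upper bound.} We may assume that $q_0>0$. For $\psi\in C_c^\infty(0,q_0)$ with
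$\int\psi=1$, put
\[
\widetilde\alpha_T=\frac1T\int_0^T\psi(t/T)\bigl(dX_t+\widehat b_T(t)X_t\,dt\bigr).
\]
Let $(\alpha_T,b_T)\in U_T$ be arbitrary, and let $g=\widehat a_T-a_0$. Then
\begin{equation}\label{eq:err}
T^{1-H}(\widetilde\alpha_T-\alpha_T)=\gamma T^{-H}\int\psi(t/T)\,dB^H_t
-T^{-H}\int\psi(t/T)g'(t)X_t\,dt .
\end{equation}
The first term has the law of $\gamma\int\psi\,dB^H$. We claim that the last integral is
$O(1)$ a.s. By Lemma~\ref{l:fit} and Remark~\ref{r:local}, $\|g'\|_\infty\le CT$ and
$|g(t)|\le CTe^{-\theta t}$ on $[0,T]$. We treat the two summands of $X$ in \eqref{eq:m}
separately.

After integration by parts, the first summand contributes
\[
-\zeta_T\int g(t)e^{\theta t}
\Bigl[\bigl(\theta\psi+T^{-1}\psi'\bigr)(t/T)\,m_T(t)+\psi(t/T)\,m_T'(t)\Bigr]dt .
\]
Replacing $m_T$ by $1$ and $m_T'$ by $0$ changes this by
$O(T\cdot T\cdot T^{-2})=O(1)$. What remains tends to zero by Lemma~\ref{l:decay}(b),
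applied to $g/(CT)$ with $\psi$ and with $\psi'$.

For the summand $Y$, let $s_0=\min\operatorname{supp}\psi>0$ and
$\rho=e^{-\theta s_0T/2}$, and put $\overline Y_t=\rho^{-1}\int_t^{t+\rho}Y_s\,ds$. On the
support of $\psi(\cdot/T)$,
\[
|g|\le CT\rho^2,\qquad|Y-\overline Y|\le CT\rho^{H/2},\qquad
|\overline Y|+|\overline Y'|\le CT/\rho .
\]
We estimate the term with $Y-\overline Y$ directly and integrate by parts in the term with
$\overline Y$. The total is at most $CT^3(\rho^{H/2}+\rho)\to0$. This proves the claim.

Thus \eqref{eq:err} converges in law to $\gamma\int\psi\,dB^H$. Since the parameters in
$U_T$ were arbitrary, the upper limit in \eqref{eq:minimax} is at most
$\E\,\ell(\gamma|\int\psi\,dB^H|)$. By duality for the quotient norm, the infimum of
$\operatorname{Var}\int\psi\,dB^H$ over the admissible $\psi$ equals
$\|1\|_{q_0}^{-2}=\lambda_Hq_0^{2H-2}$.
\end{proof}

Combining the two theorems with Lemmas \ref{l:q} and \ref{l:band}, we obtain the following
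answers to the question of the Introduction.

\begin{cor}
The local minimax variance $\lambda_H\gamma^2q_0^{2H-2}$ is finite if and only if
$\Lambda\neq\R$. It equals the known-speed variance $\lambda_H\gamma^2$ if and only if
$\Lambda$ has zero logarithmic capacity. If $\Lambda$ is compact and has zero capacity,
then $\widehat\alpha_T$ has the known-speed limit law at every explosive
$b\in\mathcal B_\Lambda$ that has a mean value.
\end{cor}

For instance, allowing an arbitrary periodic speed of given period causes no loss in
\eqref{eq:minimax}. A spectrum containing the middle-thirds Cantor set does cause a loss,
even if it has Lebesgue measure zero.

Below, $F(\phi,k)$ and $E(\phi,k)$ are the elliptic integrals of the first and second kind,
$K(k)$ and $E(k)$ are the complete ones, and $k'=\sqrt{1-k^2}$.

\begin{cor}
Let $\Lambda=[-\omega,\omega]$, $\omega>0$. Then $q_*=q_0$, so $\widehat\alpha_T$ attains
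the bound \eqref{eq:minimax}. Moreover,
\begin{equation}\label{eq:ell}
q_0=1-\frac{\pi}{2E(k)K(k')},\qquad\text{where}\quad
\frac\omega\theta=\frac2\pi\max_{0\le\phi\le\pi/2}
\bigl\{K(k)E(\phi,k)-E(k)F(\phi,k)\bigr\},
\end{equation}
and
\begin{equation}\label{eq:asym}
1-q_0\sim\frac2{\log(4\theta/\omega)}\quad(\omega/\theta\to0),\qquad
q_0\sim2e^{-1-\pi\omega/\theta}\quad(\omega/\theta\to\infty).
\end{equation}
\end{cor}

For example, $q_0\approx0.67$ when $\omega=\theta/100$, and $q_0\approx0.46$ when
$\omega=\theta/10$.

\begin{remark}
The perturbations used in the lower bound are exponentially small. That bound therefore
holds with $T^{-3}$ in the definition of $U_T$ replaced by any radius $e^{-o(T)}$, and
trivially for all larger neighborhoods. We do not claim that the variance in
\eqref{eq:clt} is optimal at each non-constant speed. For unbounded $\Lambda$, our upper
bound is only the local one of Theorem~\ref{th:minimax}.
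\end{remark}

For $\Lambda=\R$, Theorem~\ref{th:minimax} says that the rate $T^{1-H}$ is lost. In fact
consistency is lost too, and one additional parameter is enough for this.

\begin{thm}\label{th:none}
Let $H\in(0,1)$, let $\beta<0$ be known, and let $b(t)=\beta+ye^{\beta t}$ for $t\ge0$.
No estimator of $\alpha$ is consistent on a set of pairs $(\alpha,y)$ of positive Lebesgue
measure.
\end{thm}

\begin{proof}
Apply Lemma~\ref{l:bayes} with $\alpha=0$, $c=1/\gamma$, $\sigma=1$ and
$g(t)=e^{-\theta t}$, so that the intercept is $x$. Here
$A(t)=\theta t-y(1-e^{-\theta t})/\theta$, and \eqref{eq:expl} holds for each $y$. With
$v=e^{y/\theta}/\zeta$, Lemma~\ref{l:path} gives
\[
1-vg(t)X_t=1-\exp(ye^{-\theta t}/\theta)-ve^{-\theta t}Y_t .
\]
The norm of this function in $C^{H/2}[j,j+1]$ is $O((1+j)e^{-\theta j})$. By
\eqref{eq:norm}, $\Pi_\infty:=\sup_T\Pi_T<\infty$ a.s. Hence, for every estimator and
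every $T$,
\[
\mathsf P(|\widetilde\alpha_T-x|\le\delta)\le\E\min\bigl(1,\delta\sqrt{\Pi_\infty}\bigr),
\]
and the right-hand side tends to zero with $\delta$. Consistency on a set of prior
probability $\pi_0>0$ would make the lower limit of the left-hand side at least $\pi_0$
for every $\delta>0$, a contradiction.
\end{proof}

\appendix

\section{Properties of the avoidance probability}\label{a:q}

The facts from potential theory used here can be found in \cite{PS}.

\begin{lemma}\label{l:q}
\begin{enumerate}
\item[(a)] We have $q_0>0$ if and only if $\Lambda\ne\R$. We have $q_0=1$ if and only if
$\Lambda$ has zero logarithmic capacity, and then $q_*=1$.
\item[(b)] As $\delta\downarrow0$, $q^\delta\to q$ uniformly on compact subsets of
$\overline{\C_+}\setminus\Sigma$.
\item[(c)] If $\Lambda$ is compact, then $q(z)\to1$ as $z\to\infty$, and $q_*$ is a
positive continuous function of $\theta$.
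\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\Lambda=\R$, then $h=\Re z/\theta$ for $0<\Re z<\theta$, and $q_0=0$. Otherwise
$\C_+\setminus\Sigma$ is connected. The harmonic function $\Re z-\theta h(z)$ is
non-negative there and positive for $\Re z>\theta$, so it is positive throughout. Hopf's
lemma gives $q(i\xi)>0$ for all $\xi$.

Sets of zero capacity are exactly the sets that planar Brownian motion does not hit. For
such $\Lambda$, $h=0$ off $\Sigma$. For all other $\Lambda$, $h>0$ in $\C_+$, and Hopf's
lemma gives $q_0<1$.

(b) The Brownian path up to its exit from $\C_+$ is compact. It therefore meets $\Sigma$
if and only if it meets every $\Sigma^\delta$, and the hitting probabilities decrease to
$h$. Their odd extensions are bounded and harmonic, so they converge locally uniformly
together with their derivatives.

(c) The Green function of $\C_+$ with pole at $z'\in\Sigma$ is
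\[
\tfrac12\log\bigl(1+4\theta\Re z/|z-z'|^2\bigr)\le2\theta\Re z/|z-z'|^2 .
\]
Off $\Sigma$, the function $h$ is the Green potential of a finite measure on $\Sigma$, the
equilibrium measure. Hence $q(z)\to1$ at infinity. Together with $q(i\xi)>0$, this gives
$q_*>0$.

The equilibrium potential is the largest Green potential of a measure on $\Sigma$ that
does not exceed $1$ on $\Sigma$. Therefore
\[
1-q(i\xi)=\max_\nu\int\frac{2\theta^2\,\nu(d\lambda)}{\theta^2+(\xi-\lambda)^2},
\]
where $\nu$ ranges over the measures on $\Lambda$ such that
\[
\frac12\int\log\Bigl(1+\frac{4\theta^2}{(\lambda-\lambda')^2}\Bigr)\nu(d\lambda)\le1
\quad\text{for all }\lambda'\in\Lambda .
\]
If $\theta$ is multiplied by $c\ge1$, both kernels are multiplied by factors in $[1,c^2]$.
So $1-q_*$ is multiplied by a factor in $[c^{-2},c^2]$, which proves continuity.
\end{proof}

\section{The case of a band}

The conformal map used below is the classical one for a parallel-plate capacitor
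\cite{Palmer}.

\begin{lemma}\label{l:band}
If $\Lambda=[-\omega,\omega]$, $\omega>0$, then $q_*=q_0$, and \eqref{eq:ell} and
\eqref{eq:asym} hold.
\end{lemma}

\begin{proof}
Let $\xi>0$, and let $z^*$ be the reflection of $z$ in the line $\Im z=\xi/2$. If
$z\in\Sigma$ lies above this line, then $z^*\in\Sigma$. So $h(z^*)-h(z)$ is a bounded
superharmonic function in $\{\Re z>0,\ \Im z>\xi/2\}\setminus\Sigma$ with zero boundary
values, and it is non-negative. Thus $h(x+i\xi)\le h(x)$ for $0<x<\theta$. By symmetry in
$\xi$, we get $q_*=q_0$.

For $k\in(0,1)$ put $D(s)=\sqrt{(1-s^2)(1-k'^2s^2)}$. In the first quadrant consider the
Schwarz--Christoffel map
\[
z(v)=\frac{2\theta}\pi\int_0^v\frac{E(k)-K(k)k'^2s^2}{D(s)}\,ds .
\]
It maps the positive imaginary axis onto itself. By Legendre's relation, it maps $[0,1]$
onto $[0,\theta]$. For $v\in[1,1/k']$, the substitution $k'^2v^2=1-k^2\sin^2\phi$ gives
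\[
z(v)=\theta+\frac{2i\theta}\pi\bigl\{K(k)E(\phi,k)-E(k)F(\phi,k)\bigr\},
\]
which runs up a vertical slit and returns to $\theta$. The ray $[1/k',\infty)$ is mapped
onto $[\theta,\infty)$. The height of the slit is continuous in $k$, with limits $0$ and
$\infty$ at the endpoints by the expansions below. So we can choose $k$ to make it equal
to $\omega$, which is the second equation in \eqref{eq:ell}. The image of the quadrant is
then the upper half of $\C_+\setminus\Sigma$.

The integral $\int_0^vds/D(s)$ maps the quadrant onto a rectangle. Its real part is $0$ on
the imaginary axis and $K(k')$ on $[1,1/k']$, and it has zero normal derivative on the rest
of the boundary. By reflection in the real axis and uniqueness for the bounded Dirichlet
problem, this real part equals $K(k')h(z(v))$. Differentiation at $v=0$ gives
$\theta\,\partial_xh(0)=\pi/(2E(k)K(k'))$, which proves \eqref{eq:ell}.

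As $k\to0$, the expression in braces is $\frac\pi8k^2\sin2\phi+O(k^4)$. Hence
$\omega/\theta\sim k^2/4$, while $1-q_0\sim1/\log(4/k)$.

As $k\to1$, write $K=K(k)=\log(4/k')+o(1)$. From $E(k)=1+\frac12k'^2K+O(k'^2)$ and
$K(k')=\frac\pi2+O(k'^2)$ we get $q_0\sim\frac12k'^2K$. The maximum in \eqref{eq:ell} is
attained where $1-k^2\sin^2\phi=E(k)/K$. At that point $KE(\phi,k)=K-\frac12+o(1)$ and
$F(\phi,k)=\frac12\log(4K)+o(1)$. Therefore
$\pi\omega/\theta=2K-1-\log(4K)+o(1)$, that is,
$e^{-\pi\omega/\theta}\sim\frac e4k'^2K$. This proves \eqref{eq:asym}.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BP} Barczy, M., Pap, G.: Asymptotic behavior of maximum likelihood estimator for
time inhomogeneous diffusion processes. J. Statist. Plann. Inference 140 (2010).

\bibitem{BDM} Batenkov, D., Demanet, L., Mhaskar, H.N.: Stable soft extrapolation of entire
functions. Inverse Problems 35 (2019).

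\bibitem{CHX} Cai, C., Huang, Y., Xiao, W.: Maximum likelihood estimation for mixed
fractional Vasicek processes. arXiv:2003.13351.

\bibitem{CGL} Chen, Y., Gao, W.-J., Li, Y.: Statistical estimations for non-ergodic Vasicek
model driven by two types of Gaussian processes. arXiv:2310.00885.

\bibitem{CT} Chiba, K., Takabatake, T.: Asymptotically efficient estimation of ergodic rough
fractional Ornstein--Uhlenbeck process under continuous observations. arXiv:2204.03271.

\bibitem{Dehay} Dehay, D.: Parameter maximum likelihood estimation problem for time periodic
modulated drift Ornstein Uhlenbeck processes. Stat. Inference Stoch. Process. 18 (2015).

\bibitem{EE} Es-Sebaiy, K., Es.Sebaiy, M.: Estimating drift parameters in a non-ergodic
Gaussian Vasicek-type model. arXiv:1909.06155.

\bibitem{HW} Hull, J., White, A.: Pricing interest-rate-derivative securities.
Rev. Financ. Stud. 3 (1990).

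\bibitem{Katz} Katznelson, Y.: An Introduction to Harmonic Analysis, 3rd edn.
Cambridge University Press (2004).

\bibitem{KLR} Kleptsyna, M.L., Le Breton, A., Roubaud, M.-C.: Parameter estimation and
optimal filtering for fractional type stochastic systems.
Stat. Inference Stoch. Process. 3 (2000).

\bibitem{Koosis} Koosis, P.: The Logarithmic Integral I. Cambridge University Press (1988).

\bibitem{Landau} Landau, H.J.: Extrapolating a band-limited function from its samples taken
in a finite interval. IEEE Trans. Inform. Theory 32 (1986).

\bibitem{LR17} Lohvinenko, S., Ralchenko, K.: Maximum likelihood estimation in the
fractional Vasicek model. Lith. J. Stat. 56 (2017).

\bibitem{LR19} Lohvinenko, S., Ralchenko, K.: Maximum likelihood estimation in the
non-ergodic fractional Vasicek model. Mod. Stoch. Theory Appl. 6, 377--395 (2019).

\bibitem{MRY} Mishura, Yu., Ralchenko, K., Yakovliev, M.: Parameter estimation in models
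with explosive drift and Gaussian noise. arXiv:2611.16790.

\bibitem{NVV} Norros, I., Valkeila, E., Virtamo, J.: An elementary approach to a Girsanov
formula and other analytical results on fractional Brownian motions. Bernoulli 5 (1999).

\bibitem{Palmer} Palmer, H.B.: The capacitance of a parallel-plate capacitor by the
Schwartz--Christoffel transformation. Trans. AIEE 56 (1937).

\bibitem{Picard} Picard, J.: Representation formulae for the fractional Brownian motion.
In: S\'eminaire de Probabilit\'es XLIII. Springer (2011).

\bibitem{PS} Port, S.C., Stone, C.J.: Brownian Motion and Classical Potential Theory.
Academic Press (1978).

\bibitem{SW} Shevchenko, R., Woerner, J.H.C.: Inference for fractional Ornstein--Uhlenbeck
type processes with periodic mean in the non-ergodic case. Stoch. Anal. Appl. 40 (2022).

\bibitem{TXY} Tanaka, K., Xiao, W., Yu, J.: Maximum likelihood estimation for the fractional
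Vasicek model. Econometrics 8 (2020).

\bibitem{Totik} Totik, V.: Weighted Approximation with Varying Weight.
Lecture Notes in Math. 1569. Springer (1994).

\bibitem{TV} Tudor, C.A., Viens, F.G.: Statistical aspects of the fractional stochastic
calculus. Ann. Statist. 35 (2007).

\bibitem{Virag} Vir\'ag, B.: Brownian beads. Probab. Theory Related Fields 127 (2003).

\bibitem{XY} Xiao, W., Yu, J.: Asymptotic theory for estimating drift parameters in the
fractional Vasicek model. Econometric Theory 35 (2019).

\end{thebibliography}
\end{document}
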